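# Mean-variance portfolio selection with random interest rate in a complete market: the range of open-loop equilibrium strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-inconsistent mean-variance problem in a complete market driven by one Brownian motion. The coefficients are bounded, and the interest rate and the Sharpe ratio have bounded Malliavin derivatives. Wang showed that the open-loop and closed-loop equilibrium strategies have the same wealth feedback, and that they agree when the interest rate is deterministic. We ask how far apart they can be when it is random. We compare markets with the same terminal state price density, which differ only in the unit of account used before the horizon. They all have the same closed-loop equilibrium payoff, and each has a unique open-loop equilibrium. We prove that the open-loop payoffs are dense among the payoffs of all square-integrable strategies that hold only the zero-coupon bond once no forward risk premium remains. In particular, they approximate the precommitted optimum. For markets equivalent in this sense to a Black–Scholes market with nonzero premium we find the exact order of this approximation. If the accumulated variance of the bond return is at most $\Lambda$, the smallest loss relative to precommitment is of order $\Lambda^{-2}$ as $\Lambda\to\infty$.

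## 1 Introduction

A mean-variance investor who reconsiders an optimal plan at a later date will in general abandon it. Following Strotz [12], one therefore looks for an equilibrium between the investor's successive selves. Two notions are in use. In a closed-loop equilibrium the later selves keep their feedback rule after a deviation; see Basak and Chabakauri [2] and Björk, Murgoci and Zhou [3]. In an open-loop equilibrium they keep their positions in the stock; see Hu, Jin and Zhou [7, 8] and Czichowsky [4].

Both notions are well posed with a random interest rate $r$. Wei and Wang [16] constructed the open-loop equilibrium, and Wang [14] proved its uniqueness. In [13], which is our starting point, Wang constructed a closed-loop equilibrium $u=\Theta^*X+\varphi^*$ and compared it with the open-loop one, $u=\bar\Theta X+\bar\varphi$. He found that $\bar\Theta=\Theta^*$ always, and that $\bar\varphi=\varphi^*$ if $r$ is deterministic. This suggests that the choice between the two notions matters little, and it leads to the following question.

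*When $r$ is random, what does the closed-loop equilibrium tell us about the open-loop equilibrium?*

To make the comparison fair, we vary $r$ without changing the investor's preferences or opportunities. We call two markets equivalent if they have the same state price density at the horizon $T$. They are then one market quoted in two currencies whose exchange rate equals one at times $0$ and $T$. All our markets are complete, have one Brownian motion, and satisfy the boundedness and Malliavin hypotheses of [13]. We obtain the following facts.

(1) Equivalent markets have the same closed-loop equilibrium payoff. The feedback $\Theta^*$ replicates the zero-coupon bond maturing at $T$. It appears whatever bounded linear rule is used to reinvest a deviation, which explains why $\bar\Theta=\Theta^*$ (Corollary 3.1).

(2) We determine the closure of the set of open-loop equilibrium payoffs of the markets equivalent to a given one (Theorem 3.2). The only restriction is that the investor holds just the bond once the forward risk premium has vanished for good. If this never happens before $T$, every affordable square-integrable payoff is a limit of open-loop equilibrium payoffs.

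(3) Suppose the given market has a deterministic rate, and its squared Sharpe ratio integrated over $[T_0,T]$ is bounded away from zero. Then it is enough to change the coefficients on $(T_0,T]$, however short that interval is (Theorem 3.2).

(4) Start from a Black–Scholes market with nonzero premium and impose $\int_0^T|\sigma\Theta^*|^2dt\le\Lambda$ on the equivalent markets. For a class of targets that contains the precommitted optimum, the best approximation error has exact order $1/\Lambda$ (Theorem 3.3).

Thus the multiplicity lies across descriptions of one market. Within each description the open-loop equilibrium is unique.

Apart from [13, 14, 16], the closest work is that of Ni, Li, Zhang and Krstic [11]. In discrete time they introduced mixed equilibria, in which a deviation is reinvested by a deterministic linear feedback. They characterized existence and showed by example that there can be many mixed equilibria. Our Definition 2.1 is a continuous-time version with a random feedback, and a similar device appears in [15]. The change of numeraire is classical [6], as is the role of the zero-coupon bond in the precommitted problem [1]. Section 3.1 largely recasts the variational arguments of [13, 14] in that numeraire. The new results are Theorems 3.2 and 3.3. We know of no earlier description of this range or of the rate.

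Section 2 sets up the model. Section 3 derives a formula for the equilibria and then proves the two main theorems. Section 4 concludes.

## 2 Notations and formulation of the model

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. All processes are progressively measurable. The stochastic exponential is denoted by $\mathcal E$. The spaces $L^2_{\mathbb F}$ and $\mathrm{BMO}$ carry the norms
$$\|a\|^2=\mathbb E\int_0^Ta^2dt,\qquad \|a\|_{\rm BMO}^2=\sup_\rho\Big\|\mathbb E_\rho\int_\rho^Ta^2dt\Big\|_\infty ,$$
where $\rho$ runs over stopping times. We write $a_n\Rightarrow a$ if $\|a_n-a\|\to0$ and $\sup_n\|a_n\|_{\rm BMO}<\infty$. The letter $K$ denotes constants that may change from line to line.

A *market* $\mathcal M=(r,\theta,\sigma)$ consists of an interest rate, a Sharpe ratio and a volatility that satisfy the following hypotheses, taken from [13].

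**(H0)** The processes $r,\theta,\sigma,1/\sigma$ are bounded.

**(H1)** The variables $r(t),\theta(t)$ are Malliavin differentiable, and $|D_sr(t)|+|D_s\theta(t)|\le K$ for all $s,t$.

We do not restrict the sign of $r$; see Remark 3.2(4). A strategy $u\in L^2_{\mathbb F}$ is the amount held in the stock. Its wealth process and its cost at time $t$ are given by
$$dX=rX\,dt+\sigma u\,(dW+\theta\,dt),\quad X(0)=x,\tag{2.1}$$
$$J_t(u)=\operatorname{Var}_t[X(T)]-\gamma\,\mathbb E_t[X(T)],$$
where $\gamma>0$ is a constant.

**Definition 2.1.** Let $\Theta$ be a bounded process. For $t\in[0,T)$, $\varepsilon>0$ and a bounded $\mathcal F_t$-measurable $v$, let $X^{v,\varepsilon}$ solve (2.1) with the strategy
$$u^{v,\varepsilon}=u+\Theta(X^{v,\varepsilon}-X)+v1_{[t,t+\varepsilon]}.$$
We call $u$ a *$\Theta$-equilibrium* for $x$ if, for all such $t,v$ and every sequence $\varepsilon_n\downarrow0$,
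$$\liminf_{n\to\infty}\frac{J_t(u^{v,\varepsilon_n})-J_t(u)}{\varepsilon_n}\ge0\quad\text{a.s.}$$
An *open-loop equilibrium* is a $0$-equilibrium. A pair $(\Theta,\varphi)$, with $\Theta$ bounded and $\varphi\in L^2_{\mathbb F}$, is a *closed-loop equilibrium operator* if $u=\Theta X+\varphi$ is a $\Theta$-equilibrium for every $x\in\mathbb R$.

The definition in [13] also admits unbounded $\Theta$, but the operator constructed there is bounded (Remark 3.1).

The state price density and the price of the zero-coupon bond are
$$H=e^{-\int_0^\cdot r\,dt}\,\mathcal E\Big(-\int_0^\cdot\theta\,dW\Big),\qquad P(t)=\frac{\mathbb E_tH(T)}{H(t)}.$$
Define the bond volatility $\Sigma$ and the *forward risk premium* $\vartheta$ by
$$dP=rP\,dt+P\Sigma\,(dW+\theta\,dt),\qquad \vartheta=\theta-\Sigma .\tag{2.2}$$
Then $Z:=HP/P(0)=\mathcal E(-\int\vartheta\,dW)$, and Itô's formula gives
$$d(X/P)=\frac{\sigma u-\Sigma X}{P}\,(dW+\vartheta\,dt).\tag{2.3}$$

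**Lemma 2.1.** *The processes $P$, $1/P$, $\Sigma$ and $\vartheta$ are bounded.*

*Proof.* We follow Step 2 of the proof of [13, Theorem 3.2]. Since $P(t)$ is a risk-neutral conditional expectation of $\exp(-\int_t^Tr\,ds)$, both $P$ and $1/P$ are bounded. Itô's formula for $P^2$ then gives $\Sigma\in\mathrm{BMO}$.

Equation (2.2) is a linear BSDE for $(P,P\Sigma)$. By [5, Proposition 5.3], $D_sP$ solves the same BSDE on $[s,T]$, with terminal value $0$ and additional drift $PD_sr+P\Sigma D_s\theta$, and $D_sP(s)$ is a version of $P(s)\Sigma(s)$. The usual conditional estimate yields
$$|D_sP(s)|^2\le K\,\mathbb E_s\int_s^T(1+\Sigma^2)\,dt\le K.\qquad\square$$

The *exposure* of a strategy is the process $\eta\in L^2_{\mathbb F}$ defined by
$$X(T)=\mathbb EX(T)+\int_0^T\eta\,dW .$$
By linear BSDE theory, each $\xi\in L^2(\mathcal F_T)$ with $\mathbb E[H(T)\xi]=x$ is the terminal wealth of exactly one strategy, and then $X(t)=\mathbb E_t[H(T)\xi]/H(t)$. So for fixed $x$, each of $u$, $X(T)$ and $\eta$ determines the other two continuously.

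The precommitted optimum, which minimizes $J_0$, has payoff and exposure
$$\xi^p=\frac{x}{P(0)}+\frac\gamma2\big(\mathbb E[Z(T)^2]-Z(T)\big),\qquad \eta^p=\frac\gamma2\vartheta Z .$$
Indeed $\mathbb E[Z(T)(X(T)-\xi^p)]=0$ for every strategy, so expanding the variance gives
$$J_0(u)-\min J_0=\|\eta-\eta^p\|^2.\tag{2.4}$$

**Definition 2.2.** Two markets are *equivalent*, written $\mathcal M'\sim\mathcal M$, if $H'(T)=H(T)$.

In that case $P'(0)=P(0)$, $Z'=Z$ and $\vartheta'=\vartheta$. The process $I=H/H'$ is an exchange rate with $I(0)=I(T)=1$, and $X$ is a wealth process in $\mathcal M$ if and only if $IX$ is one in $\mathcal M'$. At every date the investor therefore faces the same set of terminal payoffs in both markets and ranks them in the same way. A given pair $(x,\eta)$ describes the same payoff in both.

## 3 Open-loop and closed-loop equilibrium strategies in equivalent markets

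### 3.1 An auxiliary equilibrium problem

We first solve the $\Theta$-equilibrium problem for an arbitrary bounded $\Theta$. For $a\in\mathrm{BMO}$ consider
$$dF=-a(\vartheta F+L)\,dt+L\,dW,\qquad F(T)=1,\tag{3.1}$$
and let $Y^a=\mathcal E(\int a\,dW)\exp(\int a\vartheta\,dt)$.

**Lemma 3.1.** *Equation (3.1) has exactly one solution $(F^a,L^a)$ with $F^a$ bounded, namely $F^a(t)=\mathbb E_t[Y^a(T)]/Y^a(t)$. The quantities $F^a$, $1/F^a$ and $\|L^a\|_{\rm BMO}$ are bounded uniformly for $a$ in a bounded subset of $\mathrm{BMO}$. If $a_n\Rightarrow a$, then $\sup_t|F^{a_n}-F^a|\to0$ in probability and $L^{a_n}\Rightarrow L^a$.*

*Proof.* Let $\|a\|_{\rm BMO}\le k$ and $\mathcal E^a=\mathcal E(\int a\,dW)$. By [9, Chapters 2 and 3], $\mathcal E^a$ is a uniformly integrable martingale, and there are $p>1$ and $K$, depending only on $k$, such that
$$\mathbb E_t\big[(\mathcal E^a(T)/\mathcal E^a(t))^p\big]\le K,\qquad \mathbb E_t\exp\Big(\frac1{2k^2}\int_t^Ta^2ds\Big)\le2 .\tag{3.2}$$
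The second inequality bounds all conditional exponential moments of $\int_t^T|a|\,ds$. By Hölder's inequality, $\mathbb E_t[(Y^a(T)/Y^a(t))^{p'}]\le K$ for some $p'>1$. Hence $F^a\le K$. The same bound holds with $-\vartheta$ in place of $\vartheta$, so the Cauchy–Schwarz inequality gives
$$1\le F^a(t)\,\mathbb E_t\Big[\frac{\mathcal E^a(T)}{\mathcal E^a(t)}e^{-\int_t^Ta\vartheta\,ds}\Big]\le KF^a(t).$$

An Itô process $F$ with $F(T)=1$ solves (3.1) exactly when $FY^a$ is a local martingale. Since $Y^a(t)\le K\mathbb E_tY^a(T)$, the variable $\sup_tY^a$ is integrable. This proves existence and uniqueness. Itô's formula for $(F^a)^2$ and Young's inequality bound $\|L^a\|_{\rm BMO}$.

Let $a_n\Rightarrow a$. Then $Y^{a_n}\to Y^a$ uniformly in probability, and $Y^{a_n}(T)\to Y^a(T)$ in $L^1$ by the $L^{p'}$ bound. Doob's inequality gives the convergence of $F^{a_n}$. By Itô's formula,
$$\|L^{a_n}-L^a\|^2\le K\,\mathbb E\Big[\sup_t|F^{a_n}-F^a|\int_0^T\big(1+a_n^2+a^2+|L^{a_n}|^2+|L^a|^2\big)dt\Big].$$
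The integral is bounded in $L^2(\Omega)$ by (3.2). The supremum is bounded and tends to $0$ in probability. $\square$

For bounded $\pi$ we apply (3.1) twice and define
$$\Gamma(\pi)=\frac{\vartheta F^{-\nu}+L^{-\nu}}{F^\pi}\quad\text{with }\nu=\nu^\pi,\qquad\text{where }\nu^a:=\frac{L^a}{F^a}.\tag{3.3}$$
The map $\Gamma$ depends on the market only through $\vartheta$, so equivalent markets share it. By Lemma 3.1, $\pi_n\Rightarrow\pi$ implies $\Gamma(\pi_n)\to\Gamma(\pi)$ in $L^2_{\mathbb F}$.

**Theorem 3.1.** *Let $\Theta$ be bounded, $\pi=\sigma\Theta-\Sigma$ and $x\in\mathbb R$. Every $\Theta$-equilibrium for $x$ has exposure $\frac\gamma2\Gamma(\pi)$. Conversely, if $\nu^\pi$ is bounded, the strategy with this exposure is a $\Theta$-equilibrium.*

*Proof.* Write $f=F^\pi$, $\nu=\nu^\pi$ and $A=\vartheta+\nu$.

*Step 1. The first-order condition.* Let $u$ have exposure $\eta$, and put $N(t)=\mathbb E_tX(T)+\gamma/2$. Let $(p,q)$ be the square-integrable solution of
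$$dp=-\pi(\vartheta p+q)\,dt+q\,dW,\qquad p(T)=X(T),\tag{3.4}$$
and put $G=\vartheta p+q-NfA$. By (2.3), $\Delta=(X^{v,\varepsilon}-X)/P$ vanishes on $[0,t]$ and satisfies
$$d\Delta=\Big(\pi\Delta+\frac{v\sigma}P1_{[t,t+\varepsilon]}\Big)(dW+\vartheta\,ds),\qquad \mathbb E_t[\Delta(T)^2]\le Kv^2\varepsilon .$$
Itô's formula for $p\Delta$ and $f\Delta$ gives
$$J_t(u^{v,\varepsilon})-J_t(u)=\operatorname{Var}_t\Delta(T)+2v\,\mathbb E_t\int_t^{t+\varepsilon}\frac\sigma P\big[G+(N-N(t))fA\big]ds .\tag{3.5}$$
Moreover,
$$\frac1\varepsilon\mathbb E_t\int_t^{t+\varepsilon}|N-N(t)||fA|\,ds\le\Big(\mathbb E_t\int_t^{t+\varepsilon}\eta^2ds\Big)^{1/2}\Big(\frac1\varepsilon\mathbb E_t\int_t^{t+\varepsilon}f^2A^2ds\Big)^{1/2}.\tag{3.6}$$
If $\nu$ is bounded, (3.6) tends to $0$ a.s. for every $t$. In that case $G=0$ implies that $u$ is a $\Theta$-equilibrium.

Now let $u$ be a $\Theta$-equilibrium, with no assumption on $\nu$. By Lebesgue's differentiation theorem, for a.e. $t$ the right side of (3.6) tends to $0$ in $L^1(\Omega)$, and $\varepsilon^{-1}\mathbb E_t\int_t^{t+\varepsilon}(\sigma G/P)\,ds\to(\sigma G/P)(t)$ in $L^1(\Omega)$. Both limits hold a.s. along some sequence $\varepsilon_n\downarrow0$. Then (3.5) gives $Kv^2+2v(\sigma G/P)(t)\ge0$ a.s. for all rational $v$. Hence $G=0$ a.e.

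*Step 2. The condition $G=0$ determines the exposure.* Put $\psi=Nf-p$. Then $\psi(T)=\gamma/2$, and with $L^\psi=\eta f+N\nu f-q$ we have
$$d\psi=(\pi G+\nu f\eta)\,dt+L^\psi dW,\qquad \vartheta\psi+L^\psi=f\eta-G .$$
If $G=0$, then $2\psi/\gamma$ solves (3.1) with $a=-\nu$.

We check that $\psi$ is bounded. The drift of $\psi/f$ is $(\psi/f)(\vartheta+\nu)(\pi+\nu)$, and
$$(\vartheta+\nu)(\pi+\nu)\ge-(\vartheta-\pi)^2/4 .$$
So $(\psi/f)\exp(-\int_0^\cdot(\vartheta+\nu)(\pi+\nu)dt)$ is a local martingale dominated by $K\sup_t|\psi|\in L^2$. It is therefore a martingale, and
$$\frac{\psi(t)}{f(t)}=\frac\gamma2\,\mathbb E_t\exp\Big(-\int_t^T(\vartheta+\nu)(\pi+\nu)\,ds\Big)\in(0,K].$$
Lemma 3.1 gives $\psi=\frac\gamma2F^{-\nu}$. Hence $\eta=(\vartheta\psi+L^\psi)/f=\frac\gamma2\Gamma(\pi)$.

*Step 3. The converse.* Let $\nu$ be bounded and $\eta=\frac\gamma2\Gamma(\pi)$. The pair
$$p=Nf-\tfrac\gamma2F^{-\nu},\qquad q=\eta f+N\nu f-\tfrac\gamma2L^{-\nu}$$
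is square integrable and satisfies $\vartheta p+q=NfA$. The drift of $p$ is $-\pi NfA$, and $p(T)=X(T)$. So this pair is the solution of (3.4), and $G=0$. $\square$

**Corollary 3.1.** *Let $\mathcal M$ be a market.*

(i) *For each $x$ there is exactly one open-loop equilibrium. Its exposure is $\eta^o(\mathcal M)=\frac\gamma2\Gamma(-\Sigma)$.*

(ii) *For fixed bounded $\Theta$, the $\Theta$-equilibria have the form $u=(\Sigma/\sigma)X+\varphi$ with $\varphi$ independent of $x$.*

(iii) *There is exactly one closed-loop equilibrium operator in the sense of Definition 2.1. It has $\Theta^*=\Sigma/\sigma$ and exposure $\eta^c(\mathcal M)=\frac\gamma2\vartheta$. In particular, equivalent markets have the same closed-loop payoff.*

*Proof.* (i) For $\pi=-\Sigma$, (2.3) shows that $Y^\pi=P(0)e^{\int_0^\cdot r\,dt}/P$. Thus $F^\pi(t)=P(t)\,\mathbb E_t\exp\int_t^Tr\,ds$. By the Clark–Ocone formula, (H1) and Lemma 2.1, $\nu^\pi$ is bounded. Apply Theorem 3.1.

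(ii) The exposure does not depend on $x$. So the strategies for two initial wealths differ by a strategy with constant payoff. By (2.3), such a strategy holds $\Sigma/\sigma$ times its wealth in the stock.

(iii) For $\Theta=\Sigma/\sigma$ we have $\pi=0$, $\nu^\pi=0$ and $\Gamma(0)=\vartheta$. Existence follows from Theorem 3.1 and (ii). For any operator $(\Theta,\varphi)$, the payoffs for $x=1$ and $x=0$ differ by $Y^\pi(T)/P(0)$, and they have the same exposure. So $Y^\pi(T)$ is constant. Since $Y^\pi$ is a martingale under $Z(T)\,d\mathbb P$, it is constant, and $\pi=0$. The exposure then determines $\varphi$. $\square$

**Remark 3.1.** (1) Existence and uniqueness in (i) are due to [16, 14], and existence in (iii) is due to [13]. The process $\mathscr P_1^*$ of [13] is $1/P$, so the feedback constructed there is $\Sigma/\sigma$.

(2) The paper [13] also treats the hedging cost $\operatorname{Var}_t[\xi-X(T)]$. Steps 1 and 2 apply with $X(T)-\xi$ in place of $X(T)$ and $\gamma=0$, and give $\psi=0$. So for every bounded $\Theta$ the equilibrium hedge replicates $\xi$ up to a constant. The effect described below requires $\gamma\neq0$.

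### 3.2 The range of open-loop equilibrium strategies

Let
$$\tau=\inf\Big\{t:\ \mathbb E_t\int_t^T\vartheta^2ds=0\Big\}\le T .$$
This is the first time at which it is certain that no forward risk premium remains. We may take $\vartheta=0$ on $(\tau,T]$. If $\vartheta\ne0$ a.e., then $\tau=T$.

**Theorem 3.2.** *Let $\mathcal M$ be a market.*

(i) *The closure of $\{\eta^o(\mathcal M'):\mathcal M'\sim\mathcal M\}$ in $L^2_{\mathbb F}$ is*
$$\{\eta\in L^2_{\mathbb F}:\ \eta=0\text{ a.e. on }(\tau,T]\}.$$

(ii) *Suppose that $r$ is deterministic and that $\int_{T_0}^T\theta^2dt\ge c$ a.s., for constants $T_0<T$ and $c>0$. Then the closure is the same if one uses only those $\mathcal M'\sim\mathcal M$ whose coefficients equal those of $\mathcal M$ on $[0,T_0]$.*

The condition $\eta=0$ on $(\tau,T]$ says that $X(T)$ is $\mathcal F_\tau$-measurable. Equivalently, all wealth is held in the bond after $\tau$.

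We need two lemmas. The first shows that within an equivalence class the bond volatility can be chosen almost freely.

**Lemma 3.2.** *Let $\lambda$ be a bounded process. There are markets $\mathcal M_n\sim\mathcal M$ with bond volatilities $\Sigma-\lambda_n$, where*
$$\|\lambda_n-\lambda\|\to0,\qquad|\lambda_n|\le\|\lambda\|_\infty,\qquad\int_0^T\lambda_n^2dt\le\Big\|\int_0^T\lambda^2dt\Big\|_\infty .$$
*If $\lambda=0$ on $[0,T_0]$ for some $T_0<T$, the coefficients of $\mathcal M_n$ can be taken equal to those of $\mathcal M$ on $[0,T_0]$. For bounded $\pi$, the choice $\lambda=\pi+\Sigma$ gives $\eta^o(\mathcal M_n)\to\frac\gamma2\Gamma(\pi)$ in $L^2_{\mathbb F}$.*

*Proof.* Let $t_j=jT/k$. Put $h_0=h_{k-1}=0$, and for $1\le j\le k-2$ let $h_j$ be the average of $\lambda$ over $[t_{j-1},t_j]$. The step process $\sum_jh_j1_{(t_j,t_{j+1}]}$ converges to $\lambda$ as $k\to\infty$. It satisfies both bounds by Jensen's inequality, and it vanishes on $[0,T_0]$ if $\lambda$ does.

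Next condition the vector $(h_j)$ on the increments of $W$ over a fine refinement of the grid, and mollify it as a function of these increments. Both operations are averages, so they preserve the convex constraints just listed. They also keep $h_j$ measurable with respect to $\mathcal F_{t_j}$. Up to an arbitrarily small $L^2$ error, each $h_j$ is thus a smooth function, with bounded derivatives, of finitely many increments before $t_j$.

For large $m$ put
$$\lambda'(t)=h_j\cos\Big(\frac{W(t)-W(t_j)}m\Big)e^{-(t_{j+1}-t)/(2m^2)},\qquad t\in(t_j,t_{j+1}].$$
Then $|\lambda'|\le|h_j|$, and $\lambda'\to h_j$ as $m\to\infty$. By Itô's formula,
$$B:=\int_0^T\lambda'dW=\sum_jm\,h_j\sin\Big(\frac{W(t_{j+1})-W(t_j)}m\Big).$$
This variable is bounded, has a bounded Malliavin derivative and is $\mathcal F_{t_{k-1}}$-measurable. It can therefore be paid out as interest on the last interval. (See [10] for the general problem of writing Itô integrals as time integrals.) Define
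$$\sigma'=\sigma,\qquad\theta'=\theta-\lambda',\qquad r'=r+\theta\lambda'-\tfrac12|\lambda'|^2+\tfrac kT\,B\,1_{(t_{k-1},T]} .$$
These coefficients satisfy (H0) and (H1), and
$$\log\frac{H'(T)}{H(T)}=-\int_0^T(r'-r)\,dt+B+\int_0^T\big(\theta\lambda'-\tfrac12|\lambda'|^2\big)dt=0 .$$
So $\mathcal M'\sim\mathcal M$ and $\Sigma'=\theta'-\vartheta=\Sigma-\lambda'$. For large $k$ we also have $t_{k-1}\ge T_0$. A diagonal choice gives the markets $\mathcal M_n$. The last assertion follows from Corollary 3.1(i) and the continuity of $\Gamma$. $\square$

The second lemma is the main step. It shows that $F^a$ can be given nearly any volatility while it stays close to the constant $1$.

**Lemma 3.3.** *Let $T_0\in[0,T)$, $m>0$ and $F^\pm=F^{\pm m\vartheta}$. Let $\chi$ be $\mathcal F_{T_0}$-measurable, with either $\chi\equiv1$ or $F^-(T_0)<\chi<F^+(T_0)$ a.s. Let $z$ be bounded and vanish on $(\tau,T]$. Then there are bounded processes $a_n$, vanishing on $[0,T_0]\cup(\tau,T]$, such that $F^{a_n}(T_0)=\chi$ and, on $[T_0,T]$,*
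$$F^-\le F^{a_n}\le F^+,\qquad F^{a_n}\to1\text{ in }dt\otimes d\mathbb P\text{-measure},\qquad\nu^{a_n}\Rightarrow z .$$

*Proof.* The variable $F^\pm(t)$ is the conditional expectation of $\exp(\pm m\int_t^T\vartheta^2ds)$ under a probability equivalent to $\mathbb P$. If $\rho$ is the first time at which $F^+=1$, then $\int_\rho^T\vartheta^2ds=0$ a.s., so $\rho\ge\tau$. The same holds for $F^-$. Thus
$$F^-<1<F^+\ \text{ on }[0,\tau),\qquad F^-=F^+=1\ \text{ on }[\tau,T].\tag{3.7}$$
We run a rapidly mean-reverting process between these two barriers and let it follow a barrier once it touches it. By (3.7), the terminal condition in (3.1) then holds automatically.

Put $z_n=z+\frac2n1_{\{|\vartheta+z|<1/n\}}$, so that $|\vartheta+z_n|\ge1/n$. For $t\ge T_0$ let
$$U_n(t)=e^{-n(t-T_0)}\log\chi+V_n(t),\qquad V_n(t)=\int_{T_0}^te^{-n(t-s)}z_n\,dW .$$
The Burkholder–Davis–Gundy inequality gives $\sup_t\mathbb E[V_n(t)^{2j}]\le K_jn^{-j}$. Itô's formula gives $V_n^4\le6\int V_n^2z_n^2\,dt+4\int V_n^3z_n\,dW$. Hence $\mathbb E\sup_tV_n^4\to0$.

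Let $\rho_n$ be the first time $t\ge T_0$ at which $e^{U_n}\notin(F^-,F^+)$. Then $\rho_n\le\tau\vee T_0$, and $e^{U_n(\rho_n)}=F^\pm(\rho_n)$ for an $\mathcal F_{\rho_n}$-measurable choice of sign. With that sign, put
$$a_n=\frac{nU_n-z_n^2/2}{\vartheta+z_n}1_{(T_0,\rho_n]}\pm m\vartheta\,1_{(\rho_n,T]} .$$
For each $n$ this process is bounded, because $U_n$ is bounded up to $\rho_n$. On $[T_0,\rho_n]$ we have
$$de^{U_n}=e^{U_n}\big[-a_n(\vartheta+z_n)\,dt+z_n\,dW\big].$$
So the process equal to $\mathbb E_t\chi$ before $T_0$, to $e^{U_n}$ on $[T_0,\rho_n]$, and to $F^\pm$ afterwards is a bounded solution of (3.1). It is therefore $F^{a_n}$.

We claim that $\rho_n\to\tau\vee T_0$ in probability. It suffices to argue along subsequences on which $\sup_t|V_n|\to0$ a.s. Fix a path with $\tau>T_0$ and a time $t'\in(T_0,\tau)$. By continuity, on some interval $[T_0,T_0+h]$ the closed segment between $1$ and $\chi$ lies inside $(F^-,F^+)$, at a positive distance from the barriers. On $[T_0+h,t']$ we have $U_n\to0$ uniformly, and (3.7) applies. So $\rho_n>t'$ for large $n$, which proves the claim.

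It follows that $F^{a_n}\to1$ and $\nu^{a_n}\to z$ in measure on $[T_0,T]$. On this interval,
$$|\nu^{a_n}|\le|z|+2+|\nu^{m\vartheta}|+|\nu^{-m\vartheta}|\in\mathrm{BMO}.$$
Dominated convergence gives $\nu^{a_n}\Rightarrow z$. $\square$

*Proof of Theorem 3.2.* *Step 1. Necessity.* Since $\vartheta=0$ after $\tau$, we have $F^a=1$ and $L^a=0$ there, for every $a\in\mathrm{BMO}$. So $\Gamma(\pi)=0$ on $(\tau,T]$, and the same holds for every $\eta^o(\mathcal M')$.

*Step 2. Density.* Let $\zeta$ be bounded and vanish on $(\tau,T]$. By Lemma 3.2 it is enough to approximate $\zeta$ by processes $\Gamma(\pi)$ with $\pi$ bounded.

Apply Lemma 3.3 with $T_0=0$, $m=1$, $\chi=1$ and $z=\zeta-\vartheta$. Then
$$\vartheta F^{a_n}+L^{a_n}=F^{a_n}(\vartheta+\nu^{a_n})\to\zeta\quad\text{in }L^2_{\mathbb F}.$$
Fix a large index and call the corresponding process $a$. It is bounded and vanishes after $\tau$, so we can apply Lemma 3.3 again with $z=-a$. We obtain bounded $\pi_n$ such that $-\nu^{\pi_n}\Rightarrow a$, while $F^{\pi_n}\to1$ in measure and $F^{\pi_n}\ge F^-$. By Lemma 3.1 and (3.3),
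$$\Gamma(\pi_n)\to\vartheta F^a+L^a\quad\text{in }L^2_{\mathbb F}.\tag{3.8}$$
This proves (i).

*Step 3. Proof of (ii).* Here $\Sigma=0$ and $\vartheta=\theta$. With $\zeta$ as before, let
$$dy=(\zeta-\theta y)\,dW,\qquad y(0)=y_0>1 .$$
For $y_1>y_0$ let $\rho$ be the minimum of $T_0$ and the exit time of $y$ from $(1,y_1)$, and put $\chi=y(\rho)$. We have $F^{m\theta}(T_0)\ge e^{mc}$ and $F^{-m\theta}(T_0)\le e^{-mc}$. So for large $m$, Lemma 3.3 applies to $T_0$, $\chi$ and $z=\zeta-\theta$.

On $[T_0,T]$ we again get $\theta F^{a_n}+L^{a_n}\to\zeta$. On $[0,T_0]$ we have $F^{a_n}(t)=\mathbb E_t\chi=y(t\wedge\rho)$. Thus $\theta F^{a_n}+L^{a_n}$ equals $\zeta$ before $\rho$ and $\theta\chi$ on $(\rho,T_0]$, and
$$\mathbb E\int_0^{T_0}|\theta F^{a_n}+L^{a_n}-\zeta|^2dt\le K\big[\mathbb P(\inf_t y\le1)+y_1^2\,\mathbb P(\sup_t y\ge y_1)\big].$$
The process $y-y_0Z$ does not depend on $y_0$, and $\inf_tZ>0$. So the first term is small for large $y_0$. The second is then small for large $y_1$, because $\sup_t|y|\in L^2$.

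Fix $a=a_n$ with $n$ large, and apply Lemma 3.3 to $T_0$, $\chi\equiv1$ and $z=-a$. The resulting $\pi_n$ vanish on $[0,T_0]$, where $F^{\pi_n}=1$ and $\nu^{\pi_n}=0=-a$. So (3.8) holds again. Lemma 3.2 with $\lambda=\pi_n$ completes the proof. $\square$

**Remark 3.2.** We record some consequences.

(1) The closure always contains the precommitted exposure $\frac\gamma2\vartheta Z$, the exposure $0$ of the bond, and the reversed closed-loop exposure $-\frac\gamma2\vartheta$. Along each approximating sequence the closed-loop payoff does not move.

(2) As $\mathcal M$ ranges over all markets, the pairs $(\eta^c(\mathcal M),\eta^o(\mathcal M))$ are dense in $L^2_{\mathbb F}\times L^2_{\mathbb F}$. To see this, take $r=0$ and let $\theta$ be a smooth step process as in Lemma 3.2, set equal to $1$ on the last interval. Such $\theta$ are dense, and they give $\eta^c=\frac\gamma2\theta$ and $\tau=T$. Now apply Theorem 3.2(i).

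(3) The theorem can also be read within one fixed market. If $\mathcal M'\sim\mathcal M$ and $\Theta=(\Sigma-\Sigma')/\sigma$, then $\mathcal M$ has a $\Theta$-equilibrium $u$ with exposure $\eta^o(\mathcal M')$, by Theorem 3.1 and the proof of Corollary 3.1(i). The pair $(\Theta,u-\Theta X)$ satisfies the closed-loop condition for the given $x$. So the words "for every $x$" in Definition 2.1 are essential. If $\tau=T$ and the condition is imposed for a single $x$, closed-loop equilibrium strategies are dense in $L^2_{\mathbb F}$.

(4) Adding a constant to $r'$ multiplies $H'(T)$ by a constant and leaves $\Sigma'$, $\vartheta$ and both equilibrium exposures unchanged. So if the initial wealth may be rescaled, the rates in Theorem 3.2(i) can be taken positive, as in [13].

### 3.3 The sharp rate of approximation

Each market constructed above has bounded coefficients, but the bounds are not uniform. We now ask how much interest rate risk a given accuracy requires. We measure this risk by the accumulated variance of the bond return, which by Corollary 3.1 equals $\int_0^T|\sigma\Theta^*|^2dt$. Let
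$$\mathfrak M(\Lambda)=\Big\{\mathcal M'\sim\mathcal M:\ \int_0^T|\Sigma'|^2dt\le\Lambda\ \text{ a.s.}\Big\}.$$

**Theorem 3.3.** *Suppose that $\mathcal M$ has a deterministic interest rate and a constant Sharpe ratio $\theta\ne0$. Let $\zeta$ be a continuous adapted process such that*
$$\mathbb E\sup_t\big(|\zeta|+|\zeta|^{-1}\big)^p<\infty\ \text{ for all }p\ge1,\qquad\mathbb P(\zeta(T)\ne\theta)>0 .$$
*Then there are constants $0<c<C$ such that, for all sufficiently large $\Lambda$,*
$$\frac c\Lambda\le\inf_{\mathcal M'\in\mathfrak M(\Lambda)}\Big\|\eta^o(\mathcal M')-\frac\gamma2\zeta\Big\|\le\frac C\Lambda .$$

*Proof.* Here $\Sigma=0$ and $\vartheta=\theta$. By Corollary 3.1(i) and Lemma 3.2, the infimum equals $\frac\gamma2\inf\|\Gamma(\pi)-\zeta\|$, taken over bounded $\pi$ with $\int_0^T\pi^2dt\le\Lambda$ a.s.

*Step 1. The lower bound.* Take such a $\pi$, and write $f=F^\pi$, $\nu=\nu^\pi$ and $(g,L)=(F^{-\nu},L^{-\nu})$. Let $\delta=\kappa/\Lambda^2$, where $\kappa\in(0,1]$ will be fixed below, and let $\Lambda\ge1$ be so large that $\delta<T$. In this step all norms refer to $[T-\delta,T]$, and $K$ depends only on $\theta$.

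The variable $f(t)$ is a conditional expectation of $\exp(\theta\int_t^T\pi\,ds)$ under an equivalent probability. Hence
$$|\log f|\le|\theta|\sqrt{\Lambda\delta}\le|\theta|,\qquad|f-1|\le K\sqrt{\Lambda\delta}.$$
For stopping times $\rho\ge T-\delta$, Itô's formula for $(f-1)^2$ gives
$$\mathbb E_\rho\int_\rho^T|L^\pi|^2dt\le2\,\mathbb E_\rho\int_\rho^T|f-1||\pi|\big(|\theta|f+|L^\pi|\big)dt\le K\Lambda^2\delta+\frac12\mathbb E_\rho\int_\rho^T|L^\pi|^2dt .$$
Thus $\|\nu\|_{\rm BMO}\le K\sqrt\kappa$.

Let $\alpha=\|g-1\|_\infty+\|L\|_{\rm BMO}$, which is finite by Lemma 3.1. The drift of $g$ satisfies
$$\beta:=\sup_\rho\Big\|\mathbb E_\rho\int_\rho^T|\nu(\theta g+L)|\,dt\Big\|_\infty\le K\sqrt\kappa\,(\sqrt\delta+\alpha).$$
The equation for $g$ gives $\|g-1\|_\infty\le\beta$, and Itô's formula for $(g-1)^2$ gives $\|L\|^2_{\rm BMO}\le2\beta^2$. So $\alpha\le3\beta$. For small $\kappa$ it follows that $\alpha\le K\sqrt{\kappa\delta}$.

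Since $\Gamma(\pi)-\theta=[\theta(g-f)+L]/f$, we obtain
$$\mathbb E\int_{T-\delta}^T|\Gamma(\pi)-\theta|^2dt\le K(\delta\alpha^2+\Lambda\delta^2+\alpha^2)\le K\kappa\delta .\tag{3.9}$$
On the other hand, as $\delta\to0$,
$$\frac1\delta\,\mathbb E\int_{T-\delta}^T|\zeta-\theta|^2dt\to\mathbb E|\zeta(T)-\theta|^2>0 .$$
Fix $\kappa$ small compared with this limit. The triangle inequality gives $\|\Gamma(\pi)-\zeta\|\ge c'\sqrt\delta=c'\sqrt\kappa/\Lambda$ for large $\Lambda$, with $c'>0$ independent of $\pi$.

*Step 2. The construction for the upper bound.* For small $\delta>0$ we shall find a bounded $\pi$ with
$$\int_0^T\pi^2dt\le K\delta^{-1/2}\ \text{ a.s.},\qquad\|\Gamma(\pi)-\zeta\|^2\le K\delta .\tag{3.10}$$
From now on $K$ may depend on $T$, $\theta$ and $\zeta$, but not on $\delta$. Taking $\delta=(K/\Lambda)^2$ in (3.10) proves the upper bound.

We solve the two equations behind (3.3) forward in time. The target fixes the diffusion coefficient of $g$. We keep $g$ near $1$ by means of $\nu$, and we keep $f$ near $1$ by means of $\pi$. Put
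$$R(t)=T-t,\qquad\ell=R/\delta,\qquad w=R^{1/4},\qquad b=\tfrac12\sqrt{R/T},\qquad S=k\,\ell^{1/6}R^{-1/2}=k\,\delta^{-1/6}R^{-1/3},$$
where $k=T^{-1/2}\max\{2/|\theta|,\exp(T^{1/4})\}$. For small $\delta$ we have $S\ge2|\theta|$. Direct integration gives
$$\int_0^TS^2dt\le K\delta^{-1/3},\qquad\int_0^{T-\delta/2}\frac{S^2}{w^2}dt\le K\delta^{-1/2},\qquad\int_0^T\frac{|w'|^2}{S^2}dt\le K.\tag{3.11}$$

Let $\nu=\pm S$, with the sign specified below. Define $(U,f,g,V)$ by $U(0)=0$, $g(0)=1$ and
$$dU=\frac\nu w\,dW-5\,\frac{\nu^2}{w^2}\,\frac U{1-U^2}\,dt,\qquad f=e^{wU},\tag{3.12}$$
$$dg=\nu f\zeta\,dt+(f\zeta-\theta g)\,dW,\qquad V=\frac{g-1}b .\tag{3.13}$$
The process $\zeta$ never changes sign. Start with $\nu=S$. Whenever $V$ reaches $\frac12$, choose the sign of $\nu$ so that $\nu\zeta<0$. Whenever $V$ reaches $-\frac12$, choose it so that $\nu\zeta>0$. At all other times keep the sign. Then $\nu\zeta V<0$ whenever $|V|>\frac12$.

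Continue until
$$\tau_1=\inf\big\{t:\ |V|=1\ \text{ or }\ |\zeta|\vee|\zeta|^{-1}\ge\ell^{1/24}\big\}\le T-\delta .$$
After $\tau_1$ keep (3.12), but replace (3.13) by
$$dg=\nu\theta g\,dt,\qquad\nu=-S\operatorname{sign}\big(\theta\log g(\tau_1)\big),$$
until the first time $\tau_2\ge\tau_1$ at which $g=1$. We have $|\log g(\tau_1)|\le2b(\tau_1)$, and $S\ge kR(\tau_1)^{-1/2}$ after $\tau_1$. The choice of $k$ gives $\tau_2-\tau_1\le R(\tau_1)/2$. So $\tau_2\le T-\delta/2$, and $\frac12\le g\le\frac32$ on $[0,\tau_2]$.

This construction is well defined as long as $|U|<1$. Between changes of sign, (3.12) has locally Lipschitz coefficients and (3.13) is linear. The changes of sign cannot accumulate, because $V$ must move by $1$ between two of them and has bounded coefficients before $\tau_1$ for fixed $\delta$.

To see that $|U|<1$ throughout, put $Q=1/(1-U^2)$ and $M=\int2UQ\,(\nu/w)\,dW$. Itô's formula gives
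$$d\log Q=dM+\frac{\nu^2}{w^2}Q^2(1-9U^2)\,dt .$$
Since $Q^2\le1+2U^2Q^2$, we have $Q^2(1-9U^2)\le1-7U^2Q^2$. With (3.11) this yields
$$\log Q+\langle M\rangle\le K\delta^{-1/2}+M-\tfrac12\langle M\rangle .\tag{3.14}$$
The process $\exp(M-\frac12\langle M\rangle)$ is a nonnegative supermartingale. Hence $U$ does not reach $\pm1$ up to time $\tau_2$. Let $\rho$ be the first time in $[0,\tau_2]$ at which $M-\frac12\langle M\rangle=\delta^{-1/2}$, with $\rho=\tau_2$ if there is no such time. The maximal inequality gives
$$\mathbb P(\rho<\tau_2)\le\exp(-\delta^{-1/2}).\tag{3.15}$$

*Step 3. The time $\tau_1$ is close to $T$.* We show that
$$\mathbb E[\ell(\tau_1)^2]\le K.\tag{3.16}$$
Before $\tau_1$ we have $\ell\ge1$, $\ell^{-1/24}\le|\zeta|\le\ell^{1/24}$, $|\log f|\le T^{1/4}$ and
$$dV=\Big(\frac{\nu f\zeta}b+\frac V{2R}\Big)dt+\frac{f\zeta-\theta g}b\,dW .$$
The squared diffusion coefficient is at most $K\ell^{1/12}/R$. When $|V|>\frac12$, the drift points towards $0$, and its size is at least
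$$\frac1R\Big(2k\sqrt T\,e^{-T^{1/4}}\ell^{1/8}-\frac12\Big)\ge\frac{\ell^{1/8}}R .$$
Let $y=(|V|-\frac12)^+$. Since $\ell$ decreases, the drift of $\ell^2y^{76}$ is at most
$$\frac{76\,\ell^2y^{74}}R\big(K\ell^{1/12}-\ell^{1/8}y\big).$$
This is positive only if $y\le K\ell^{-1/24}$. It is therefore at most $K\ell^{2+1/12-74/24}/R=K\delta/R^2$.

As $\int_0^{T-\delta}\delta R^{-2}dt\le1$, we get $\mathbb E[\ell(\tau_1)^2;\,|V(\tau_1)|=1]\le K$. On the complementary event, $\ell(\tau_1)\le\sup_t(|\zeta|\vee|\zeta|^{-1})^{24}$. This proves (3.16).

*Step 4. The process $\pi$ and its size.* We keep the stopping times defined above and redefine the processes on $(\rho,T]$ by
$$\nu=0,\qquad g=g(\rho),\qquad\log f=\frac{R}{R(\rho)}\log f(\rho).$$
Put
$$\pi=\frac{5\nu^2UQ/w-w'U-\nu^2/2}{\theta+\nu}\ \text{ on }[0,\rho],\qquad\pi=\frac{\log f(\rho)}{\theta R(\rho)}\ \text{ on }(\rho,T].$$
By (3.12),
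$$d\log f=\nu\,dW-\big[\pi(\theta+\nu)+\tfrac12\nu^2\big]dt\ \text{ on }[0,T],\qquad f(T)=1 .$$
On $[0,\rho]$ we have $|\theta+\nu|\ge S/2$, and hence
$$|\pi|\le10\,|U|QS/w+2|w'|/S+S .$$
By (3.14), $\log Q+\langle M\rangle\le K\delta^{-1/2}$ on this interval. Together with (3.11), this gives $\int_0^\rho\pi^2dt\le K\delta^{-1/2}$. Since $R(\rho)\ge\delta/2$, we also have
$$\int_\rho^T\pi^2dt\le\frac{w(\rho)^2}{\theta^2R(\rho)}\le K\delta^{-1/2}.$$
This is the first half of (3.10). The same bounds show that $\pi$ is bounded for fixed $\delta$. By Lemma 3.1, $f=F^\pi$ and $\nu=\nu^\pi$.

*Step 5. The error.* With $L=(f\zeta-\theta g)1_{[0,\tau_1\wedge\rho]}$ we have
$$dg=\nu(\theta g+L)\,dt+L\,dW\ \text{ on }[0,T],\qquad|g(T)-1|\le1_{\{\rho<\tau_2\}} .$$
So $(F^{-\nu}-g,\,L^{-\nu}-L)$ solves the same linear equation with a small terminal value. Apply Itô's formula to $(F^{-\nu}-g)^2\exp(3\int_0^\cdot S^2dt)$, using $|\nu|\le S$ and $2|\theta|\le S$. By (3.11) and (3.15), for small $\delta$,
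$$\|F^{-\nu}-g\|^2+\|L^{-\nu}-L\|^2\le K\exp\big(K\delta^{-1/3}-\delta^{-1/2}\big)\le\delta .$$
Since $|\log f|\le T^{1/4}$, it follows that $\|\Gamma(\pi)-(\theta g+L)/f\|^2\le K\delta$.

The process $(\theta g+L)/f$ equals $\zeta$ up to $\tau_1\wedge\rho$ and is bounded by $K$ afterwards. By the Cauchy–Schwarz inequality, (3.15) and (3.16),
$$\Big\|\frac{\theta g+L}f-\zeta\Big\|^2\le K\,\mathbb E\Big[(1+\sup_t\zeta^2)\big(\delta\,\ell(\tau_1)+T1_{\{\rho<\tau_2\}}\big)\Big]\le K\delta .$$
This is the second half of (3.10). $\square$

**Corollary 3.2.** *Let $\mathcal M$ be as in Theorem 3.3, fix $x$, and let $u^o(\mathcal M')$ denote the open-loop equilibrium of $\mathcal M'$. There are constants $0<c<C$ such that, for all sufficiently large $\Lambda$,*
$$\frac c{\Lambda^2}\le\inf_{\mathcal M'\in\mathfrak M(\Lambda)}J_0\big(u^o(\mathcal M')\big)-\min J_0\le\frac C{\Lambda^2}.$$
*In particular, the precommitted optimum is not the open-loop equilibrium of any market equivalent to $\mathcal M$.*

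*Proof.* The value $\min J_0$ is the same in all equivalent markets. Apply (2.4) and Theorem 3.3 with $\zeta=\theta Z$. By Lemma 2.1, every equivalent market belongs to $\mathfrak M(\Lambda)$ for large $\Lambda$. $\square$

**Remark 3.3.** (1) Theorem 3.3 also covers every constant target $\zeta\notin\{0,\theta\}$. An example is the reversed closed-loop strategy $\zeta=-\theta$.

(2) Estimate (3.9) shows what remains of the agreement found in [13] for deterministic rates. In every market of $\mathfrak M(\Lambda)$, the two equilibrium exposures are close during the last $\kappa\Lambda^{-2}$ units of time. The upper bound shows that this length has the right order.

## 4 Concluding remark

The open-loop and closed-loop equilibria of [13] share their feedback because both place additional wealth in the zero-coupon bond. Their remaining parts behave very differently. The closed-loop payoff depends only on the investor's opportunities. The open-loop payoff also depends on which portfolio is regarded as riskless before the horizon. Theorem 3.2 describes the full extent of this dependence, and Theorem 3.3 quantifies it around a Black–Scholes market.

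We have determined the closure of the set of open-loop payoffs, not the set itself. Theorem 3.3 gives the order of approximation but no limiting constant, and it excludes targets that vanish. Incomplete markets and state-dependent risk aversion are not treated here.

## References

[1] I. Bajeux-Besnainou and R. Portait, Dynamic asset allocation in a mean-variance framework, *Management Science* 44 (1998), S79–S95.

[2] S. Basak and G. Chabakauri, Dynamic mean-variance asset allocation, *Rev. Financial Stud.* 23 (2010), 2970–3016.

[3] T. Björk, A. Murgoci and X. Y. Zhou, Mean-variance portfolio optimization with state-dependent risk aversion, *Math. Finance* 24 (2014), 1–24.

[4] C. Czichowsky, Time-consistent mean-variance portfolio selection in discrete and continuous time, *Finance Stoch.* 17 (2013), 227–271.

[5] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

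[6] H. Geman, N. El Karoui and J.-C. Rochet, Changes of numéraire, changes of probability measure and option pricing, *J. Appl. Probab.* 32 (1995), 443–458.

[7] Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, *SIAM J. Control Optim.* 50 (2012), 1548–1572.

[8] Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, *SIAM J. Control Optim.* 55 (2017), 1261–1279.

[9] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[10] Q. Lü, J. Yong and X. Zhang, Representation of Itô integrals by Lebesgue/Bochner integrals, *J. Eur. Math. Soc.* 14 (2012), 1795–1823.

[11] Y.-H. Ni, X. Li, J.-F. Zhang and M. Krstic, Mixed equilibrium solution of time-inconsistent stochastic linear-quadratic problem, *SIAM J. Control Optim.* 57 (2019), 533–569.

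[12] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econom. Stud.* 23 (1955–56), 165–180.

[13] T. Wang, Mean-variance portfolio selection and variance hedging with random coefficients: closed-loop equilibrium strategy, arXiv:1802.01075 (2018).

[14] T. Wang, Uniqueness of equilibrium strategies in dynamic mean-variance problems with random coefficients, arXiv:1802.01078 (2018).

[15] T. Wang, Equilibrium controls in time inconsistent stochastic linear quadratic problems, *Appl. Math. Optim.* 81 (2020), 591–619.

[16] J. Wei and T. Wang, Time-consistent mean-variance asset-liability management with random coefficients, *Insurance Math. Econom.* 77 (2017), 84–96.
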